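# Instance-Optimal Kernel Thinning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized kernel thinning (Dwivedi and Mackey, 2022) compresses any input into $m$ equally weighted points that integrate each function in a reproducing kernel Hilbert space (RKHS) with error about $1/m$. That rate is optimal for the worst input, but it does not tell us what is possible on a given one. We answer this question for every kernel and every input. To each such pair we attach *lattice widths* $\tau_1\ge\tau_2\ge\cdots$, which measure how nearly a linear image of the feature vectors lies in a lattice. Among coresets that are never much worse than independent sampling outside the RKHS, the local minimax error is $\tau_1/m$ for a single function and $(\tau_1^2+\dots+\tau_m^2)^{1/2}/m$ in maximum mean discrepancy (MMD), up to polylogarithmic factors in error and coreset size. One coreset attains both. For analytic kernels, the optimum is determined by a single nearly integer-valued function. For smooth Matérn kernels and a regular grid of $n$ points in $[0,1]^d$, the optimal MMD is $m^{-\nu/d}+n^{-1/d}/m$ up to logarithms. These results are information-theoretic, and we do not claim a polynomial running time.

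## 1 Introduction

When every function evaluation requires a long simulation, one replaces a large sample by a small summary. The most convenient summary is an *unweighted coreset*: a sequence of $m$ input points, repeats allowed, that can be used like an ordinary sample.

Dwivedi and Mackey (2022) proved three kinds of guarantees for such coresets. Each fixed function in the RKHS of any kernel can be integrated with error $\widetilde O(1/m)$. Functions outside the RKHS can be integrated nearly as well as by independent sampling. The MMD, which is the largest error over the RKHS unit ball, can be bounded through covering numbers or power kernels.

These guarantees and their successors stop at $1/m$, and worst-case lower bounds explain why. If the input consists of two tight clusters, the weight of each must be rounded to a multiple of $1/m$. This argument says nothing about other inputs. Given a kernel and an input, how accurate can an unweighted coreset be, and what prevents it from being better?

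**Our contributions** We show that a multidimensional, approximate form of the two-cluster argument is the only obstacle. First, we define lattice widths and construct a coreset whose single function error and MMD are bounded by them (Thm. 1). Second, we prove matching local minimax lower bounds for every procedure that remains competitive with independent sampling outside the RKHS (Thm. 2). Neither theorem assumes anything about the kernel, the domain, or the input. Third, we evaluate the widths for analytic and Matérn kernels (Sec. 3). Tab. 1 summarizes the results.

| Kernel and input | Kernel thinning bounds | Optimal single function error | Optimal MMD |
|---|---|---|---|
| Any kernel, any input | $1/m$ at best | $\tau_1/m$ | $(\sum_{r\le m}\tau_r^2)^{1/2}/m$ |
| Analytic, any bounded input | $1/m$ | $1/(m\rho)$ | $1/(m\rho)$ |
| Matérn with $\nu>d+1$, regular grid | $1/m$ | $m^{-1/2-\nu/d}+n^{-1/d}/m$ | $m^{-\nu/d}+n^{-1/d}/m$ |

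*Table 1: Errors for $n$ input and $m$ output points, up to polylogarithmic factors in error and size. Here $\rho$ is the least norm of a nontrivial, nearly integer-valued function, and the second row holds up to an additive inverse polynomial of any fixed degree.*

**Related work** Kernel thinning was introduced by Dwivedi and Mackey (2021). Carrell et al. (2025) attain a log-free $1/m$ guarantee, bound MMD through kernel eigenvalues, and deduce worst-case optimality from Phillips and Tai (2020). Harshaw et al. (2024) study the tradeoff between balancing a function class and staying robust outside it. Faster rates are known for weighted coresets (Bach, 2017; Hayakawa et al., 2022; Li et al., 2024). They are also known for equal weights when nodes can be placed freely in a continuum (Dick, 2008; Bondarenko et al., 2013; Kane, 2015). Colasanto et al. (2026) obtain sharp rates for energy kernels. We know of no earlier characterization that covers an arbitrary kernel and input.

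Arithmetic obstructions are familiar from combinatorial designs (Kuperberg et al., 2017) and Littlewood–Offord theory (Rudelson and Vershynin, 2008). If every input point receives many copies, then our problem is one of rounding to a lattice. That case is settled by the reverse Minkowski theorem (Regev and Stephens-Davidowitz, 2024) and its consequences for the covering radius (Kannan and Lovász, 1988; Dadush and Regev, 2016). In thinning, almost every point receives no copy, and multiplicities cannot be negative. Our main new step (Lems. 2 and 3) reduces this sparse problem to a lattice problem on a random subsample. It is a Euclidean analogue of Karger's (1998) sampling theorem for matroids.

**Notation** Let $\mathcal X$ be a set of $n$ input points, $\mathbb P$ any distribution on $\mathcal X$, and $\mathcal H$ the RKHS of a kernel $\mathbf k$ restricted to $\mathcal X$. For a signed measure $\mu$ we write $\mu f=\sum_x\mu(x)f(x)$, also when $f$ is vector-valued. A coreset has empirical distribution $\mathbb P_{\rm out}$, and $\mathrm{MMD}(\mathbb Q,\mathbb P_{\rm out})=\sup_{\|f\|_{\mathbf k}\le1}|\mathbb P_{\rm out}f-\mathbb Qf|$. We write $|\cdot|$ for the Euclidean norm.

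Throughout, $m\le n$, and $\ell$ is any integer with $\ell\ge c_0\log(en)$, where $c_0$ is a sufficiently large universal constant. The symbols $\widetilde O$ and $\widetilde\Theta$ hide powers of $\log n$. We have not optimized the powers of $\ell$.

## 2 Lattice Thinning

We first fix the benchmark. The following property is a mean-square version of the guarantee in Dwivedi and Mackey (2022, Cor. 1).

**Definition 1 (Safe coreset).** A random coreset of size $m$ is *$A$-safe* for a target $\mathbb Q$ if
$$\mathbb E(\mathbb P_{\rm out}f-\mathbb Qf)^2\le \tfrac Am\operatorname{Var}_{\mathbb Q}f\qquad\text{for every }f:\mathcal X\to\mathbb R .$$

Independent sampling is $1$-safe. We measure accuracy within $\mathcal H$ by
$$\mathrm{err}_{\rm fun}^2=\sup_{\|f\|_{\mathbf k}\le1}\mathbb E(\mathbb P_{\rm out}f-\mathbb Qf)^2,\qquad \mathrm{err}_{\rm mmd}^2=\mathbb E\,\mathrm{MMD}^2(\mathbb Q,\mathbb P_{\rm out}).$$

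A single target can have a perfect coreset by coincidence, for example when all its weights are multiples of $1/m$. We therefore use a local minimax criterion. A *procedure* measurably assigns a random coreset to every distribution $\mathbb Q\ge\frac12\mathbb P$ on $\mathcal X$. Its two *risks* are the suprema of the two errors over these targets. Let $\mathcal R^{\rm fun}_m$ and $\mathcal R^{\rm mmd}_m$ be the infima of the risks over $150$-safe procedures. Our results hold unchanged if $150$ is replaced by any $A\in[150,\ell]$.

### 2.1 Lattice widths

A *grid* $\Lambda\subset\mathbb R^p$ is a translate of a full-rank lattice, and $\det\Lambda$ is the covolume of that lattice.

**Definition 2 (Lattice widths).** Fix $M>0$. A *certificate* of scale $\tau$ and level $t$ consists of a map $G\in\mathcal H^p$, with $p\ge1$, and a grid $\Lambda\subset\mathbb R^p$ such that

- **(a)** $\|\langle u,G\rangle\|_{\mathbf k}\le|u|/\tau$ for all $u\in\mathbb R^p$;
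- **(b)** $t=\log\det\Lambda\ge p$;
- **(c)** $\mathbb P\min\{1,\operatorname{dist}(G,\Lambda)^2\}\le t/M$;
- **(d)** the points of $\Lambda$ within distance $\ell^{-2}$ of $G(\mathcal X)$ affinely span $\mathbb R^p$.

The *lattice width* $\tau_r(M)$ is the supremum of the scales of certificates with level at least $r$, or $0$ if there is none.

In words, a smooth map (a) sends most of the input (c) close to a coarse grid (b), in a nondegenerate way (d). We may add a constant vector to $G$, since this amounts to translating $\Lambda$.

The widths are nonincreasing in $r$ and in $M$. Condition (d) supplies $p$ independent lattice vectors of length at most $2\sqrt{\|\mathbf k\|_\infty}/\tau+2\ell^{-2}$. By (b) and Hadamard's inequality, this length bound is at least $e$. Hence
$$\tau_1(M)\le\sqrt{\|\mathbf k\|_\infty}.\tag{1}$$

### 2.2 Single function and MMD guarantees

Alg. 1 outlines our construction, and App. A specifies each step.

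> **Algorithm 1: Lattice thinning**
>
> **Input:** kernel $\mathbf k$, distributions $\mathbb P$ and $\mathbb Q\ge\frac12\mathbb P$, size $m$.
>
> 1. If $m<\ell^{13}$, return $m$ independent draws from $\mathbb Q$. Otherwise set $K=4\ell^4$ and $s=\lfloor m/K^2\rfloor$.
> 2. **Sample.** Draw $2s$ *anchors* from $\mathbb Q$, each with multiplicity $K$. Draw $m-2sK$ further points, each with multiplicity $1$.
> 3. **Correct.** Adjust the anchor multiplicities by real amounts, using cross-fitted ridge regression.
> 4. **Round.** Round the anchor multiplicities jointly to integers, using a discrete Gaussian.
> 5. Return the resulting coreset if the success event of App. A.4 holds. Otherwise restart.

**Theorem 1 (Guarantees for lattice thinning).** *For every $\mathbb Q\ge\frac12\mathbb P$, Alg. 1 returns a $150$-safe coreset of exactly $m$ points. With $M=m/\ell^{13}$, it satisfies*
$$\mathrm{err}_{\rm fun}^2\le\frac{\ell^{14}}{m^2}\,\tau_1(M)^2\qquad\text{and}\qquad\mathrm{err}_{\rm mmd}^2\le\frac{\ell^{14}}{m^2}\sum_{r=1}^m\tau_r(M)^2 .$$

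The proof is in App. A. By (1), the first bound is always $\widetilde O(\sqrt{\|\mathbf k\|_\infty}/m)$, the dimension-free rate of Dwivedi and Mackey (2022). It is smaller whenever the input lacks lattice structure.

### 2.3 Matching lower bounds

**Theorem 2 (Lower bounds for every input).** *Let $M=m\ell^4$. Every $\ell$-safe procedure of size $m$ satisfies*
$$\sup_{\mathbb Q\ge\mathbb P/2}\mathrm{err}_{\rm fun}^2\ge\frac{\tau_1(M)^2}{\ell^3m^2}\qquad\text{and}\qquad\sup_{\mathbb Q\ge\mathbb P/2}\mathrm{err}_{\rm mmd}^2\ge\frac1{\ell^3m^2}\sum_{r=1}^m\tau_r(M)^2 .$$

The proof is in App. B. Together, the two theorems yield a statement that does not mention widths.

**Corollary 1 (Instance optimality).** *For every kernel, every $\mathbb P$, and every $m\le n/\ell^{17}$, lattice thinning with $\ell^{17}m$ points has risks at most $\mathcal R_m^{\rm fun}$ and $\mathcal R_m^{\rm mmd}$ simultaneously.*

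Indeed, both theorems then use $M=m\ell^4$, and monotonicity gives $\sum_{r\le\ell^{17}m}\tau_r^2\le\ell^{17}\sum_{r\le m}\tau_r^2$.

Thus, up to a polylogarithmic factor in size, there is never a tradeoff between the two errors. Nor is it necessary to search the whole input for good points: an independent subsample with suitable integer multiplicities is as good.

## 3 Consequences of Theorems 1 and 2

**Analytic kernels** When the kernel has low approximate rank, one function suffices as a certificate. Define
$$\rho(M)=\inf\Big\{\|f\|_{\mathbf k}:\ \max f-\min f\ge\tfrac12,\ \ \min_{c\in\mathbb R}\mathbb P\operatorname{dist}(f+c,\mathbb Z)^2\le\tfrac1M\Big\}.$$
This is a kernel analogue of the least common denominator of Rudelson and Vershynin (2008).

**Corollary 2 (One function determines the optimal error).** *Suppose that $\|\mathbf k\|_\infty\le1$ and that every $\mathbf k(x,\cdot)$ is within $\varepsilon<1$ of a fixed $D$-dimensional subspace of $\mathcal H$. If $\ell\ge2D\log(1/\varepsilon)$ and $m\ge\ell^{15}$, then*
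$$\frac1{\ell^5\,m\,\rho(m\ell^9)}\le\mathcal R_m^{\rm fun}\le\mathcal R_m^{\rm mmd}\le\frac{\ell^8}{m\,\rho(m/\ell^{15})}+\varepsilon .$$

See App. C for the proof. For Gaussian, inverse multiquadric, and sinc kernels on a ball of radius $\operatorname{polylog}n$ in fixed dimension, piecewise Taylor expansion gives $D=\operatorname{polylog}(n/\varepsilon)$. For these kernels, the gain over $1/m$ is therefore the norm that a nontrivial function needs in order to be nearly integer-valued on the input.

**Matérn kernels** Let $\mathbf k$ be a Matérn kernel whose RKHS on $\mathbb R^d$ is the Sobolev space $H^\nu$, with $\nu>d/2+1$. Constants and powers of logarithms may now depend on $\mathbf k$ and $d$.

**Corollary 3 (Exact Matérn rates).** *Let $\mathcal X\subset[0,1]^d$. Suppose $\mathbb P$ can be coupled to the uniform distribution on the cube so that no point moves by more than $h$, where $h=\widetilde O(m^{-1/d})$. Then*
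$$\mathcal R^{\rm fun}_m=\widetilde O\big(m^{-1/2-\nu/d}+h/m\big),\qquad\mathcal R^{\rm mmd}_m=\widetilde O\big(m^{-\nu/d}+h/m\big).$$
*If $\mathbb P$ is uniform on $\{\frac1N,\dots,\frac NN\}^d$ with $N\ge2$, both statements hold with $\widetilde\Theta$ and $h=1/N=n^{-1/d}$. In this case the lower bounds apply to all procedures, safe or not.*

See App. D for the proof. The first term in each rate is the classical one for weighted quadrature. The second is the price of equal weights on a regular grid, and it comes from the integer-valued function $x\mapsto Nx_1$. For $\nu>d$, both rates are polynomially smaller than $1/m$.

## 4 Discussion and Conclusions

We have characterized the local minimax error of safe unweighted coresets for every kernel and input. A single sequence of widths governs both errors: its largest term gives the single function error, and its Euclidean norm gives the MMD.

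The characterization has three limitations. Except for exact certificates such as those in Cor. 3, it does not cover procedures that give up accuracy outside the RKHS. Its logarithmic factors are too large for practical use. Finally, the rounding step solves general lattice problems. It would be valuable to know for which inputs the optimum can be approached in polynomial time.

## A Proof of Theorem 1: Guarantees for lattice thinning

We use three known results. A sublattice may have any rank, and $\det\{0\}=1$.

- **Reverse Minkowski** (Regev and Stephens-Davidowitz, 2024). If every sublattice of a rank-$N$ lattice $\mathcal L$ has determinant at least $1$, then $\sum_{z\in\mathcal L}e^{-\pi a^2|z|^2}\le\frac32$ for $a=10(\log N+2)$.
- **Uncrossing** (see Grayson, 1984). Sublattices $\Gamma,\Gamma'$ of a lattice satisfy $\det(\Gamma\cap\Gamma')\det(\Gamma+\Gamma')\le\det\Gamma\det\Gamma'$, and the ranks on the two sides have equal sums.
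- **Matrix Chernoff** (Tropp, 2012). Suppose independent positive semidefinite $N\times N$ matrices have norm at most $b$ and expected sum $I$. Then their sum dominates $\frac12I$ with probability at least $1-Ne^{-1/(8b)}$.

Let $\Delta_{\mathbf k}=\max_{x,y}\|\mathbf k(x,\cdot)-\mathbf k(y,\cdot)\|_{\mathbf k}$. If $\Delta_{\mathbf k}=0$, both errors vanish and we return an independent sample. Otherwise every width is positive: scale up a nonconstant function and lay a grid through two of its values, so that $t\ge\max(M,r)$.

If $m<\ell^{13}$, then (c) is vacuous, and the same construction with $t=1$ gives $\tau_1\ge\Delta_{\mathbf k}/e$. Independent sampling has $\mathrm{err}_{\rm fun}^2\le\mathrm{err}^2_{\rm mmd}\le\Delta_{\mathbf k}^2/m$, which proves the claim in this case.

Assume from now on that $M\ge1$. Put
$$J=\lfloor\log_2m\rfloor,\qquad\sigma_j=2\tau_{2^j}(M)\quad(0\le j\le J),\qquad T^2=\sum_{r\le m}\tau_r(M)^2 .$$
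Then $\sum_j2^j\sigma_j^2\le8T^2$, $s\ge\ell^4M$, and $sK^2\le m\le2sK^2$. By the definition of the widths,
$$\text{no certificate has scale }\sigma_j\text{ and level at least }2^j.\tag{2}$$

### A.1 A ridge penalty adapted to the input

Write elements of $\mathcal H\oplus\mathbb R$ as $g=h+c$. The operator in the next lemma plays the role of the power kernel of Dwivedi and Mackey (2022).

**Lemma 1.** *There is an operator $\Omega=\ell^4(\Omega_0+\sigma_J^2I)$ on $\mathcal H$, with $\Omega_0\succeq0$, $\operatorname{tr}\Omega_0\le24T^2$, and $\|\Omega\|\le\ell^5\tau_1^2$, such that*
$$g(x)^2\le\ell^{-2}\big(\langle h,\Omega h\rangle+s\,\mathbb Qg^2\big)\qquad\text{for all }g=h+c\text{ and }x\in\mathcal X.\tag{3}$$

*Proof.* Let $\phi_x=\mathbf k(x,\cdot)-\mathbb P\mathbf k$, and let $\Sigma$ be the operator with $\langle h,\Sigma h\rangle=\operatorname{Var}_{\mathbb P}h$. Set $R_j=\sigma_j^2I+M\Sigma$ and $|\phi|_j=\|R_j^{-1/2}\phi\|_{\mathbf k}$. These norms are nondecreasing in $j$. For any orthogonal projection $\Pi$ of rank $p$, the map $G(x)=\Pi R_j^{-1/2}\phi_x$ satisfies (a) at scale $\sigma_j$, up to an additive constant. It also has $\mathbb PG=0$ and $\mathbb P|G|^2\le p/M$.

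First, $|\phi_x|_0\le9$ for all $x$. Otherwise there is such a $G$ with $j=0$, $p=1$, and $G(x_1)>9$ for some $x_1$. Some $x_0$ has $G(x_0)^2\le1/M$. The grid with consecutive points $G(x_0),G(x_1)$ has level $t\ge\log8>2$, while $\mathbb P(G-G(x_0))^2\le2/M$. This contradicts (2).

Next, fix $j\ge1$. Select points $x_0,x_1,\dots$ for as long as $v_i=R_j^{-1/2}\phi_{x_i}$ can be chosen at distance more than $3$ from the span of its predecessors. Suppose we reach $x_p$ with $p=2^j$. Let $\Pi$ project onto $\operatorname{span}(v_0,\dots,v_p)\cap v_0^\perp$. Then $G(x_0)=0$, and $G(x_1),\dots,G(x_p)$ generate a lattice of determinant more than $3^p$. This again contradicts (2).

Hence every $\phi_x$ is within $|\cdot|_j$-distance $3$ of a subspace $U_j$ of dimension at most $2^j$. Put $U_0=\{0\}$, and let $u_j\in U_j$ be the best approximation to $\phi_x$. Then
$$\phi_x=\sum_{j<J}(u_{j+1}-u_j)+(\phi_x-u_J),\qquad|u_{j+1}-u_j|_j\le12 .$$

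Let $\Pi_j$ project onto $R_j^{-1}(U_j+U_{j+1})$, which has dimension at most $3\cdot2^j$. For $u=R_ja\in U_j+U_{j+1}$, Cauchy–Schwarz gives
$$|\langle h,u\rangle|=|\sigma_j^2\langle\Pi_jh,a\rangle+M\langle h,\Sigma a\rangle|\le\big(\sigma_j^2\|\Pi_jh\|_{\mathbf k}^2+M\operatorname{Var}_{\mathbb P}h\big)^{1/2}|u|_j .$$
Set $\Omega_0=\sum_{j<J}\sigma_j^2\Pi_j$. The trace and norm bounds follow, and
$$|g(x)-\mathbb Pg|\le12(J+1)\big(\ell^{-4}\langle h,\Omega h\rangle+M\,\mathbb Pg^2\big)^{1/2}.$$
Since $\mathbb P\le2\mathbb Q$, $s\ge\ell^4M$, and $c_0$ is large, this implies (3). ∎

For a sequence $S=(x_i)$, define $\mathcal N_S(g)=\langle h,\Omega h\rangle+\sum_ig(x_i)^2$. Call $S$ *regular* if, for all $g$,
$$s\,\mathbb Qg^2\le2\mathcal N_S(g)\qquad\text{and}\qquad\|g\|_\infty^2\le2\ell^{-2}\mathcal N_S(g).\tag{4}$$
Apply matrix Chernoff in the inner product $\langle h,\Omega h\rangle+s\mathbb Qg^2$, splitting $\Omega$ into $\ell^2$ equal summands. By (3), a sequence of $s$ independent draws from $\mathbb Q$ is regular except with probability $(n+1)e^{-\ell^2/8}$.

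### A.2 Random points destroy dense sublattices

Fix $j$, and let $S=(x_1,\dots,x_N)$ begin with a regular sequence. For $z\in\mathbb R^N$, define
$$q_{j,S}(z)=\ell^4\min_{g=h+c}\Big\{\langle h,(\Omega+\sigma_j^2I)h\rangle+\sum_i(g(x_i)-z_i)^2\Big\}.\tag{5}$$
The minimizer $g_z$ is linear in $z$. The form $q_{j,S}$ is positive definite modulo constants, so it makes $\mathcal L_S=\mathbb Z^N/\mathbb Z\mathbf 1$ a Euclidean lattice. We represent classes by vectors with $z_1=0$.

For $\theta\ge1$ and a sublattice $\Gamma\subset\mathcal L_S$, put
$$F_\theta(\Gamma)=-\log\det\Gamma-\theta\operatorname{rank}\Gamma,\qquad\Psi_\theta(S)=\max_\Gamma F_\theta(\Gamma)\ge0 .$$
The maximum exists because only finitely many sublattices have determinant at most $1$.

Every nonzero $\Gamma$ with $F_\theta(\Gamma)\ge0$ provides a *candidate* certificate. Identify its span isometrically with $\mathbb R^p$, and define $G$ by $\langle G(x),z\rangle=g_z(x)$. Let $\Lambda=\Gamma^*$ be the dual lattice.

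- Condition (a) holds at scale $\sigma_j$ by (5).
- Condition (b) holds with $t=-\log\det\Gamma\ge F_\theta(\Gamma)$.
- The functionals $\lambda_i:z\mapsto z_i$ belong to $\Lambda$, span $\mathbb R^p$, and include $\lambda_1=0$. By (5), $|G(x_i)-\lambda_i|\le\ell^{-2}$, so (d) holds.

Only (c) can fail. The next lemma shows that its failure forces $\Psi$ to decrease. Write $S+x$ for $S$ with $x$ appended, and let $\kappa=1/\ell$.

**Lemma 2.** *For every $x$, the decrement $\Delta=\Psi_\theta(S)-\Psi_\theta(S+x)$ is nonnegative. If $\Gamma\ne\{0\}$ maximizes $F_{\theta+\kappa}$ on $\mathcal L_S$, then its candidate satisfies*
$$\Delta\ge\kappa\min\{1,\operatorname{dist}(G(x),\Lambda)^2\}.$$

*Proof.* Completing the square in (5) gives
$$q_{j,S+x}(z,z')=q_{j,S}(z)+(z'-g_z(x))^2/v,$$
where, by (4),
$$v=\ell^{-4}\Big(1+\sup_{g\ne0}\frac{g(x)^2}{\mathcal N_S(g)+\sigma_j^2\|h\|_{\mathbf k}^2}\Big)\le1 .$$
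Let $\Gamma^+\subset\mathcal L_{S+x}$ maximize $F_\theta$, and let $\Gamma'\subset\mathcal L_S$ be its image when the last coordinate is dropped.

Suppose $\Gamma^+$ contains a nonzero vector $(0,z')$. Then $\det\Gamma^+\ge v^{-1/2}\det\Gamma'$ and $\operatorname{rank}\Gamma^+=\operatorname{rank}\Gamma'+1$. Hence $\Delta\ge\theta\ge1$, and both claims hold.

Otherwise $\Gamma^+$ is the graph of a homomorphism $\chi:\Gamma'\to\mathbb Z$. Write $\chi(z)-g_z(x)=\langle a,z\rangle$, with $a$ in the Euclidean space spanned by $\Gamma'$. Then $\det\Gamma^+=\det\Gamma'\sqrt{1+|a|^2/v}$, so
$$\Delta=\big[\Psi_\theta(S)-F_\theta(\Gamma')\big]+\tfrac12\log(1+|a|^2/v).$$
Both terms are nonnegative. It remains to treat the case $\Delta<\kappa$. Uncrossing gives
$$F_\theta(\Gamma\cap\Gamma')\ge F_\theta(\Gamma)+F_\theta(\Gamma')-F_\theta(\Gamma+\Gamma')>F_\theta(\Gamma)-\kappa .$$
If $\Gamma\cap\Gamma'$ had smaller rank than $\Gamma$, it would therefore have a larger value of $F_{\theta+\kappa}$, which is impossible. So the ranks agree, and the index of $\Gamma\cap\Gamma'$ in $\Gamma$ is less than $e^\kappa<2$.

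Thus $\Gamma\subset\Gamma'$, and $\chi|_\Gamma$ is a point of $\Lambda$. Consequently
$$\operatorname{dist}(G(x),\Lambda)^2\le|a|^2\le e^{2\Delta}-1\le4\Delta\le\Delta/\kappa.\qquad∎$$

**Lemma 3.** *Append $s$ independent draws from $\mathbb Q$ to a regular sequence. The resulting sequence $S$ satisfies $\Psi_2(S)<2^j$ except with probability $m4^{-\ell}$.*

*Proof.* Let $\varphi(y)=y\mathbf 1\{y\ge2^j\}$. Suppose that $\Psi_{\theta+\kappa}(S')\ge2^j$ for an intermediate sequence $S'$. By (2), the candidate of the maximizer violates (c). Since $\mathbb Q\ge\frac12\mathbb P$, Lem. 2 gives, for every $S'$,
$$\mathbb E_{x\sim\mathbb Q}\big[\Psi_\theta(S')-\Psi_\theta(S'+x)\big]\ge\frac\kappa{2M}\,\varphi\big(\Psi_{\theta+\kappa}(S')\big).\tag{6}$$
Also $\Psi_1(S')\le m$ always. Otherwise a candidate would have level above $\max(M,2^j)$, so it would satisfy (c) automatically and contradict (2).

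Divide the first draws into $\ell$ blocks of length $\lceil8M\ell\rceil$. This uses at most $s$ draws. Let $Z_i$ be the value of $\Psi_{1+i\kappa}$ after $i$ blocks. By Lem. 2, $Z_i$ is nonincreasing.

Sum (6) over block $i+1$, with $\theta=1+i\kappa$. The total decrement is at most $Z_i$, while $\Psi_{\theta+\kappa}(S')\ge Z_{i+1}$ throughout the block. Hence
$$4\,\mathbb E[\varphi(Z_{i+1})\mid\text{first }i\text{ blocks}]\le Z_i .$$
The left side vanishes if $Z_i<2^j$, so the right side may be replaced by $\varphi(Z_i)$. It follows that $\mathbb E\varphi(Z_\ell)\le m4^{-\ell}$. Since $\Psi_2(S)\le Z_\ell$, Markov's inequality completes the proof. ∎

### A.3 Rounding

**Lemma 4.** *Suppose $S$ has length $2s$ and $\Psi_2(S)<2^j$ holds for each form $q_j=q_{j,S}$, $0\le j\le J$. Then there is a quadratic form $\bar q$ on $\mathbb R^{2s}$ with the following properties.*

1. *For each $w$ with $\sum_iw_i=0$, there is a random $y\in w+\mathbb Z^{2s}$ with $\sum_iy_i=0$ such that, for all $z$ and $a>0$,*
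$$\mathbb E\langle y,z\rangle^2\le2\bar q(z),\qquad\Pr\big(|\langle y,z\rangle|>a\big)\le6e^{-\pi a^2/\bar q(z)}.$$
2. *We have $\bar q(z)\le\ell^7|z|^2$. The form $f\mapsto\bar q(f|_S)$ on $\mathcal H$ has norm $O(\ell^{12}\tau_1^2)$ and trace $O(\ell^{11}T^2)$.*

*Proof.* We combine the scales along a chain of sublattices, in the spirit of Dadush and Regev (2016). Set $\Gamma_{J+1}=\mathcal L_S$. For $j=J,\dots,0$, let $\Gamma_j$ maximize $F_3$, computed with $q_j$, among the sublattices of $\Gamma_{j+1}$.

Since $F_3(\Gamma_j)\ge0$ and $F_2(\Gamma_j)<2^j$, we have $\operatorname{rank}\Gamma_j<2^j$. In particular, $\Gamma_0=\{0\}$. By maximality, $\Gamma_j$ is primitive in $\Gamma_{j+1}$. For the same reason, every rank-$p$ sublattice of $\Gamma_{j+1}/\Gamma_j$ has determinant at least $e^{-3p}$ in the quotient metric of $q_j$.

Let $E_j$ be the $q_j$-orthogonal projection onto the span of $\Gamma_{j+1}$. Set $q=\sum_jq_j\circ E_j$, so that $q\ge q_j$ on that span. For any sublattice $\Gamma$, the determinant $\det_q\Gamma$ is the product of the determinants of the quotients $(\Gamma\cap\Gamma_{j+1})/(\Gamma\cap\Gamma_j)$. Each quotient injects into $(\Gamma_{j+1}/\Gamma_j,q_j)$ without increasing lengths. Hence $\det_q\Gamma\ge e^{-3\operatorname{rank}\Gamma}$.

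Put $\bar q=\ell^2q$. Reverse Minkowski gives $\sum_{z\in\mathcal L_S\setminus\{0\}}e^{-\pi\bar q(z)}\le\frac12$.

Part 1 is now a standard discrete Gaussian estimate (cf. Micciancio and Peikert, 2012). The dual of $\mathcal L_S$ is the lattice of integer vectors with zero sum. Draw $y$ from its translate by $w$ with probability proportional to $e^{-\pi\bar q^*(y)}$, where $\bar q^*$ is the dual form. By Poisson summation, the Gaussian masses of any two translates differ by a factor of at most $3$. Completing the square yields $\mathbb Ee^{2\pi\langle y,z\rangle}\le3e^{\pi\bar q(z)}$. The tail bound follows, and integrating it gives the second moment bound.

For part 2, (5) gives $q_j(z)\le\ell^4|z|^2$ and $q_j(f|_S)\le\ell^4\langle f,(\Omega+\sigma_j^2I)f\rangle$. These imply the first two bounds. The form $f\mapsto q_j(E_jf|_S)$ has rank below $2^{j+1}$, so its trace is at most
$$\ell^8\operatorname{tr}\Omega_0+2^{j+1}(\ell^8\sigma_J^2+\ell^4\sigma_j^2)=O(\ell^8T^2).$$
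Summing over $j$ and multiplying by $\ell^2$ gives the trace bound. ∎

### A.4 The coreset and its error

Draw independent samples $S_1,S_2,S_3$ from $\mathbb Q$, of lengths $s$, $s$, and $m-2sK$. The anchors are $S=(S_1,S_2)$. Define
$$\mu_1=K\sum_{x\in S_1}(\delta_x-\mathbb Q),\qquad\mu_2=K\sum_{x\in S_2}(\delta_x-\mathbb Q)+\sum_{x\in S_3}(\delta_x-\mathbb Q).$$

For a vector $z$ indexed by the anchors and $a\in\{1,2\}$, let $\hat z_a=h+c$ minimize $\langle h,\Omega h\rangle+\sum_{x_i\in S_a}(h(x_i)+c-z_i)^2$. As with control functionals (Oates et al., 2017), we use each fit only on independent points. Define $w\in\mathbb R^{2s}$ by
$$\langle w,z\rangle=\mu_2\hat z_1+\mu_1\hat z_2 .$$
Constants are fitted exactly, so $\sum_iw_i=0$.

If $S_1,S_2$ are regular and Lem. 4 applies, draw $y$ from that lemma. Give anchor $i$ the integer multiplicity $K-w_i+y_i$. The *success event* is that these conditions hold and that $|w_i|\le K/2$ and $|y_i|\le K/4$ for all $i$. On this event we have a coreset of exactly $m$ points, and
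$$m(\mathbb P_{\rm out}f-\mathbb Qf)=\mu_2(f-\hat f_1)+\mu_1(f-\hat f_2)+\langle y,f|_S\rangle.\tag{7}$$

**Probability of success.** For fixed $g$, each $\mu_ag$ is centered and has variance at most $2m\,\mathbb Qg^2$. Suppose $S_1$ is regular, and let $\psi$ be the fit to the unit vector of an anchor $x_i\in S_1$. The normal equations give $\mathcal N_{S_1}(\psi)=\psi(x_i)$. With (4), this implies $\|\psi\|_\infty\le2/\ell^2$ and $s\mathbb Q\psi^2\le4/\ell^2$.

Conditionally on $S_1$, the variable $w_i=\mu_2\psi$ thus has variance at most $16K^2/\ell^2$. Its independent summands are bounded by $4K/\ell^2$. Bernstein's inequality gives $\Pr(|w_i|>K/2)\le2e^{-\ell^2/140}$, and the same holds for anchors in $S_2$.

Lem. 4 gives $\Pr(|y_i|>K/4)\le6e^{-\pi\ell}$. Together with Lem. 3 and a union bound, success has probability at least $\frac12$. Conditioning on success therefore at most doubles the second moments below.

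**Safety.** For regular $S_a$, the normal equations give $\mathcal N_{S_a}(\hat f_a)\le\sum_{x\in S_a}f(x)^2$. By (4),
$$\mathbb E\big[\mathbb Q(f-\hat f_a)^2;\ S_a\text{ regular}\big]\le6\,\mathbb Qf^2.$$
On the success event, each of the first two terms of (7) therefore has second moment at most $12m\mathbb Qf^2$. The third has second moment at most $4\ell^7s\mathbb Qf^2\le m\mathbb Qf^2$. After centering $f$, we obtain the safety constant $2\cdot3\cdot25=150$.

**Functions in $\mathcal H$.** For $f\in\mathcal H$, the normal equations give $\mathcal N_{S_a}(f-\hat f_a)\le\langle f,\Omega f\rangle$. Define $B$ by $\langle f,Bf\rangle=s\,\mathbb Q(f-\hat f_a)^2$, and put $\tilde B=\Omega^{-1/2}B\Omega^{-1/2}$. For regular $S_a$, the two inequalities in (4) give $\|\tilde B\|\le2$ and $\operatorname{tr}\tilde B\le s$, respectively. Hence
$$\|B\|\le2\ell^5\tau_1^2,\qquad\operatorname{tr}B=\operatorname{tr}(\tilde B\Omega)\le\ell^4(2\operatorname{tr}\Omega_0+s\sigma_J^2)\le56\ell^4T^2 .$$

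The corresponding term of (7) has conditional second moment at most $4K^2\langle f,Bf\rangle$. Adding the rounding term from Lem. 4 gives $m^2\mathrm{err}^2_{\rm fun}=O(\ell^{13}\tau_1^2)$. Summing over an orthonormal basis of $\mathcal H$ gives $m^2\mathrm{err}_{\rm mmd}^2=O(\ell^{12}T^2)$. One further factor of $\ell$ absorbs the universal constants. ∎

## B Proof of Theorem 2: Lower bounds for every input

**Removing short vectors.** Suppose a grid with determinant greater than $1$ has a nonzero lattice vector of length less than $1$. Project both $G$ and $\Lambda$ along a shortest such vector. This increases the determinant, lowers the dimension, and preserves (a), (c), and (d). Repeating, we reach a $1$-separated grid of positive dimension.

So fix a certificate of scale $\tau$ and level $t\ge r$, where $r\le m$, with a $1$-separated grid. Let $\lambda(x)$ be a grid point nearest to $G(x)$, and let $\zeta=G-\lambda$. By (d), there are distinct *witnesses* $x_0,\dots,x_p$ with $|\zeta(x_i)|\le\ell^{-2}$ whose labels $\lambda_i=\lambda(x_i)$ are affinely independent.

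Put $p_0=\lfloor m\ell/2\rfloor$. We define an exceptional set $B\subset\mathcal X$ in two cases.

*Case 1: $p\le p_0$.* Let $B=\{x:|\zeta(x)|>1\}$.

*Case 2: $p>p_0$.* The vectors $\lambda_i-\lambda_0$ span a parallelepiped of volume at least $e^p$. Order them greedily by distance from the span of their predecessors. These distances are nonincreasing, so the first $p_0$ vectors span volume at least $e^{p_0}$. Keep the corresponding witnesses and $x_0$, and project $G$ and the labels onto the span of those vectors. Replace $\Lambda$ by the grid generated by the retained labels. Now $p=p_0$ and $t\ge p_0\ge m\ell/3\ge r$. Let $B$ consist of all other points, labeled arbitrarily in $\Lambda$.

**A random target.** For $u$ uniform on $[0,1]^p$, define
$$m\mathbb Q_u=(m-p/\ell)\,\mathbb P+\frac1\ell\sum_{i=1}^p\big(u_i\delta_{x_i}+(1-u_i)\delta_{x_0}\big).$$
Then $\mathbb Q_u\ge\frac12\mathbb P$. Run the procedure on $\mathbb Q_u$. Let $N=m\mathbb P_{\rm out}$ be its vector of counts, and let $\mu=N-m\mathbb Q_u$. We claim that
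$$\mathbb E|\mu(\zeta\mathbf 1_{B^c})|^2\le2t/\ell^3,\qquad\mathbb EN(B)\le3t/\ell.\tag{8}$$

In Case 1, (c) gives $m\mathbb Q_u(|\zeta|^2\mathbf 1_{B^c})\le t/\ell^4+p/\ell^5$ and $m\mathbb Q_u(B)\le t/\ell^4$. Applying safety to the coordinates of $\zeta\mathbf 1_{B^c}$ and to $\mathbf 1_B$ proves (8). In Case 2, we have $m\mathbb Q_u(|\zeta|^2\mathbf 1_{B^c})\le m/\ell^4$ and $N(B)\le m\le3t/\ell$, and (8) follows again.

**A volume bound.** Let $\Lambda_0=\Lambda-\Lambda$ and $\xi=\ell^{-1}\sum_iu_i(\lambda_i-\lambda_0)$. The vector $\ell\xi$ is uniform modulo $\Lambda_0$. Restricting its coefficients to $[0,1/\ell]^p$ shows that $\xi$ has density at most $\ell^pe^{-t}$ on $\mathbb R^p/\Lambda_0$.

Consider
$$Y=\mu(G-\zeta\mathbf 1_{B^c})=\mu\lambda+\mu(\zeta\mathbf 1_B).$$
The counts are integers with sum $m$, so $N\lambda\equiv m\lambda_0$ modulo $\Lambda_0$. Also, $m\mathbb Q_u\lambda-\xi$ does not depend on $u$. Neither does $m\mathbb Q_u(\zeta\mathbf 1_B)$, because no witness lies in $B$. Therefore
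$$Y\equiv\psi(N|_B)-\xi\pmod{\Lambda_0}$$
for a deterministic function $\psi$.

Let $\omega(b)=\prod_{x\in B}(1-\frac1{5n})(5n)^{-b_x}$, a probability mass function on count vectors. Then
$$\mathbb E\big[\omega(N|_B)e^{-\pi\ell^2|Y|^2}\big]\le\sum_b\omega(b)\,\mathbb E\sum_{v\in\Lambda_0}e^{-\pi\ell^2|\psi(b)-\xi+v|^2}\le\ell^pe^{-t}\int_{\mathbb R^p}e^{-\pi\ell^2|y|^2}dy=e^{-t}.$$
By Jensen's inequality, (8), and $t\ge1$,
$$t\le\tfrac14+\log(5n)\,\mathbb EN(B)+\pi\ell^2\,\mathbb E|Y|^2\le0.6\,t+2\pi\ell^2\,\mathbb E|\mu G|^2 .$$
Thus $\mathbb E|\mu G|^2\ge t/(16\ell^2)$.

**Conclusion.** Each of the $p\le t$ coordinates of $G$ has norm at most $1/\tau$. Hence the supremum of $\mathrm{err}_{\rm fun}^2$ is at least $\tau^2/(16\ell^2m^2)$.

By (a), $|\mu G|\le m\,\mathrm{MMD}(\mathbb Q_u,\mathbb P_{\rm out})/\tau$. Hence the supremum of $\mathrm{err}_{\rm mmd}^2$ is at least $r\tau^2/(16\ell^2m^2)$. Take the supremum over certificates, and use $\sum_{r\le m}\tau_r^2\le\log(em)\max_{r\le m}r\tau_r^2$. ∎

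**Remark 1.** Safety was used only in (8). It is not needed if $G(\mathcal X)\subset\Lambda$, or if Case 2 applies and $\zeta$ vanishes at the witnesses.

## C Proof of Corollary 2: One function determines the optimal error

**Upper bound.** Let $M=m/\ell^{13}$, and consider a certificate of scale $\tau\ge4\varepsilon$. By (a), $G(x)$ is the image of $\mathbf k(x,\cdot)$ under a linear map of norm at most $1/\tau$. Shrink the image of the $D$-dimensional subspace by the factor $\varepsilon$, leaving its orthogonal complement fixed. Afterwards, every $G(x)$ has length at most $2\varepsilon/\tau\le\frac12$. By (d) and Hadamard's inequality,
$$t-D\log(1/\varepsilon)\le p\log(1+2\ell^{-2})\le t/2.$$
So $p\le t\le\ell$. In particular, $\tau_r\le4\varepsilon$ for $r>\ell$.

Return to the unshrunk certificate. Minkowski's first theorem gives a nonzero vector $z$ in the dual of $\Lambda-\Lambda$ with $|z|\le\sqrt\ell$. Let $f=\langle z,G\rangle$. Then $\|f\|_{\mathbf k}\le\sqrt\ell/\tau$, and $\max f-\min f\ge\frac12$ by (d). By (c), a suitable constant $c$ satisfies $\mathbb P\operatorname{dist}(f+c,\mathbb Z)^2\le\ell^2/M$.

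Hence $\tau\le\sqrt\ell/\rho(M/\ell^2)$, and
$$\sum_{r\le m}\tau_r^2\le\ell^2/\rho(M/\ell^2)^2+16m\varepsilon^2.$$
Thm. 1 gives the upper bound.

**Lower bound.** Let $g=f+c$ be feasible in the definition of $\rho(m\ell^9)$. Choose $x_0$ with $\operatorname{dist}(g(x_0),\mathbb Z)^2\le1/(m\ell^9)$, and $x_1$ with $|g(x_1)-g(x_0)|\ge\frac14$. Dirichlet's approximation theorem gives an integer $1\le a\le3\ell^2$ with $\operatorname{dist}(8ag(x_1),\mathbb Z)\le1/(3\ell^2)$.

Take $G=24ag$ and $\Lambda=3\mathbb Z$. Then $\operatorname{dist}(G,\Lambda)\le72\ell^2\operatorname{dist}(g,\mathbb Z)$, which gives (c) for $M=m\ell^4$. The points $x_0,x_1$ verify (d). Thus $\tau_1(m\ell^4)\ge1/(\ell^3\|f\|_{\mathbf k})$, and Thm. 2 applies. ∎

## D Proof of Corollary 3: Exact Matérn rates

In this section, $C$ denotes constants that depend on $\mathbf k$ and $d$. We take $\ell$ to be a sufficiently large multiple of $\log(en)$, rounded up.

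**Lemma 5.** *Let $F$ be a polynomial map of degree less than $\nu$ from a $d$-dimensional cube to any Euclidean space. Suppose $F$ is within $3\epsilon$ of a $1$-separated set on a $1-\epsilon$ fraction of the cube. If $\epsilon$ is small enough in terms of $(\nu,d)$, then the image of $F$ has diameter at most $C\epsilon$.*

*Proof.* Rescale to the unit cube and let $V=\max_i\sup|\partial_iF|$, which we may assume is positive. By equivalence of norms on scalar polynomials, some $\langle u,\partial_iF\rangle$ with $|u|=1$ is at least $V/2$ on a subcube of side $a=a(\nu,d)$.

By Fubini's theorem, this subcube contains a segment of length $a$ in direction $i$ on at least half of which $F$ is within $3\epsilon$ of the set. Cut the segment into $\lceil2Va\rceil$ pieces of equal length $b$. Then $\min(Va,\frac14)\le Vb\le\frac12$.

The image of each piece comes within $3\epsilon$ of at most one point of the set. It does so on a subset of length at most $12\epsilon/V$. Hence $Vb\le24\epsilon$, and so $V\le24\epsilon/a$. ∎

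**Upper bounds.** We claim that, for $M\le n$,
$$\tau_r(M)\le\ell^C\big(M^{1/2-\nu/d}+h\,r^{1/2-(\nu-1)/d}\big).\tag{9}$$
Substituting (9) into Thm. 1 and using $h=\widetilde O(m^{-1/d})$ gives both upper bounds.

By (1), we may assume $M\ge\ell^2$. Suppose a certificate of level $t\ge r$ has scale $\tau$ exceeding the right side of (9). Extend $G$ to $\mathbb R^d$ by minimum-norm interpolation, which preserves (a).

On a cube $I$ of side $a\le1$, Sobolev embedding and the Bramble–Hilbert lemma (Dupont and Scott, 1980) give a polynomial $G_I$ of degree less than $\nu$, linear in $G$, with
$$|G-G_I|\le Ca^{\nu-d/2}/\tau,\qquad\|\nabla(G-G_I)\|\le Ca^{\nu-1-d/2}/\tau\qquad\text{on }I.\tag{10}$$
The constants do not depend on $p$, because the scalar estimates apply to every $\langle u,G\rangle$. Both $G$ and $G_I$ have $C^1$ norm at most $C/\tau$ on $I$.

Fix a small constant $\epsilon$. Partition $[0,1]^d$ into $\lfloor(M/\ell^2)^{1/d}\rfloor^d$ congruent cells. If the exponent in (9) is large enough, (10) gives $|G-G_I|\le\epsilon$ on each cell.

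Let $(x,y)$ be the assumed coupling, with $x\sim\mathbb P$ and $y$ uniform. Call a cell $I$ *bad* if
$$\mathbb E\big[\min\{1,\operatorname{dist}(G(x),\Lambda)^2\}\mid y\in I\big]>\epsilon^3 .$$
By (c), at most $t/(\epsilon^3\ell^2)$ cells are bad. If $r\ge\ell^2$, also form a second partition into $\lfloor(r/\ell^2)^{1/d}\rfloor^d$ congruent cubes.

Let $W\subset\mathbb R^p$ be spanned by the coefficients of $G_I$ over all bad cells and all cubes of the second partition. Then $\dim W\le Ct/\ell^2$. Shrink $W$ by a factor $(en)^{-C}$, leaving $W^\perp$ fixed. Since $\tau\ge n^{-\nu/d}$, we can choose the factor so that all these polynomials have $C^1$ norm at most $\epsilon/(2\sqrt d)$ on their cubes. The log-determinant falls by at most $Ct\log(en)/\ell^2<t$.

Now remove short vectors as in App. B. We obtain a linear contraction $(G',\Lambda')$ of $(G,\Lambda)$ in which $\Lambda'$ is $1$-separated, has positive dimension, and satisfies (d). It has three further properties.

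- On the unit cube, $\|\nabla G'\|\le\epsilon/(2\sqrt d)+C(r/\ell^2)^{1/2-(\nu-1)/d}/\tau$. This follows from (10) if $r\ge\ell^2$, and from the $C^1$ bound otherwise. Hence $|G'(x)-G'(y)|\le\epsilon$ under the coupling.
- On bad cells, $|G'|\le2\epsilon$.
- On any other cell $I$, Markov's inequality and the first property place the contracted polynomial $G'_I$ within $3\epsilon$ of $\Lambda'$ on a $1-\epsilon$ fraction of $I$. By Lem. 5, $G'(I)$ lies within $C\epsilon$ of a single grid point, with $C$ independent of $\epsilon$.

The connected set $G'([0,1]^d)$ therefore lies within $C\epsilon$ of $\Lambda'\cup\{0\}$. For small $\epsilon$, its diameter is less than $\frac12$. But by (d) it comes within $\ell^{-2}$ of two distinct points of $\Lambda'$. This contradiction proves (9).

**Lower bounds for the regular grid.** The function $G(x)=3Nx_1$ takes values in $\Lambda=3\mathbb Z$ on $\mathcal X$ and has norm at most $CN$. Hence $\tau_1(M)\ge n^{-1/d}/C$ for every $M$.

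Next, let $M=m\ell^4$ and $p=\min(M,n-1)\ge m/2$. Choose input points $x_0,\dots,x_p$ separated by $p^{-1/d}/C$. Let $g_1,\dots,g_p$ be disjointly supported translates of one rescaled smooth bump, with $g_i(x_j)=3\cdot\mathbf 1\{i=j\}$. Then
$$\Big\|\sum_iu_ig_i\Big\|_{\mathbf k}\le Cp^{\nu/d-1/2}|u|.$$
This follows by scaling for integer orders, and by interpolation in general.

Take $G=(g_1,\dots,g_p)$ and $\Lambda=3\mathbb Z^p$. Condition (c) holds because either $t\ge M$ or $G(\mathcal X)\subset\Lambda$. Thus $\tau_p(M)\ge M^{1/2-\nu/d}/C$. Thm. 2 gives the matching lower bounds, and by Rem. 1 neither certificate requires safety. ∎
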